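# The Limits of Smoothing Functions: Optimal Probabilistic Certificates for Grouped Regression Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

RS-Reg certifies that one noisy evaluation of a regressor is accepted with probability $P$ under all input perturbations of norm at most $\sigma(\Phi^{-1}(p_A)-\Phi^{-1}(P))$. We study how far any smoothing function can enlarge this radius when $t$ outputs are certified jointly. If $P\le 1-1/t$, it cannot be enlarged at all, even with infinitely many samples and a known Euclidean tolerance. Above this level, and with a sufficiently large discount, the optimal radius for convex accepted regions is a staircase in $P$, with jumps at $q_k=1-k/(tk+1)$. For $t\ge2$, exactly the first two steps hold without a discount. The first is the centerpoint theorem. The second is a new geometric result: every probability measure on $\mathbb R^t$ admits $t+1$ points such that each convex set of measure above $(2t-1)/(2t+1)$ contains at least $t$ of them. For every $P$, we obtain the exact undiscounted radius for all group sizes with at most one exception.

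## 1 Introduction

A certified defense guarantees that no small perturbation of the input can spoil a prediction. Randomized smoothing provides such guarantees from black-box evaluations on noisy inputs [2]. Miri Rekavandi, Ohrimenko and Rubinstein adapted it to regression in RS-Reg [1]. There the user chooses an accepted region for the output and a probability $P$ with which the prediction must stay in it. They certify first a single noisy evaluation and then an average of evaluations. Their conclusion proposes two directions: other smoothing functions, and the joint analysis of groups of outputs.

For a single output, aggregation is very effective. If an interval receives more than half of the noisy predictions, it contains their median [3, 4]. This fails for groups. The coordinatewise median of the three standard basis vectors of $\mathbb R^3$ is the origin. The ball of radius $\sqrt2$ about $(1,1,1)$ contains all three vectors but not their median. We therefore ask what the best possible smoothing function achieves for a group of $t$ outputs. Our contributions are as follows.

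- We prove that for $P\le1-1/t$, no smoothing function improves on the single-evaluation radius of [1]. At the value $P=80\%$ used in [1], this covers every group of five or more outputs.
- We prove a counterpart of the centerpoint theorem with $t+1$ points. Together with the centerpoint theorem, it gives the optimal radius for all $P>(2t-1)/(2t+1)$.
- We determine the optimal radius for every $P>1-1/t$ when the convex accepted region is widened by a sufficiently large discount. It is a staircase in $P$.
- We construct examples showing that, for $t\ge2$, every step after the second needs a discount.

The argument has three stages. **(i)** We reduce certification to a question about measures and convex sets. **(ii)** We build output distributions on which aggregation is useless. **(iii)** We construct matching smoothing functions, first for exact distributions and then for finite samples.

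## 2 Preliminaries

**Notation.** The base regressor $f:\mathbb R^d\to\mathbb R^t$ is measurable and possibly randomized. Its $t$ outputs form one group. With several groups, one takes the smallest of their radii. We write $\mu_x$ for the law of $f(x+e)$, where $e\sim\mathcal N(0,\sigma^2I)$. The standard Gaussian CDF is $\Phi$, and $\delta_z$ is the unit mass at $z$.

An accepted region $K$ belongs to one of two classes. The class $\mathcal C$ consists of all nonempty compact convex subsets of $\mathbb R^t$. The class $\mathcal B$ consists of the closed Euclidean balls of one fixed radius, which we scale to be $1$. For a discount $\beta\ge0$, put
$$K^\beta=K+\tfrac\beta2(K-K).$$
If $K$ is symmetric about a point, this is its dilation by $1+\beta$ about that point, as in the discounted certificate of [1]. Finally, for real $k\ge0$, let
$$q_k=1-\frac{k}{tk+1}.$$
Thus $q_0=1$, $q_1=\frac t{t+1}$, $q_2=\frac{2t-1}{2t+1}$, and $q_k$ decreases to $1-1/t$. For $k>0$ we have $1/(1-q_k)=t+1/k$.

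**Randomized Smoothing.** Fix $0<p_A<1$. For every Borel set $K$, the Neyman–Pearson bound of [2] states that
$$\mu_x(K)\ge p_A\ \text{ and }\ \|x'-x\|_2\le r\quad\Longrightarrow\quad \mu_{x'}(K)\ge\Phi\big(\Phi^{-1}(p_A)-r/\sigma\big).\tag{1}$$
Setting the right side equal to $P$ gives the radius of [1, Theorem 1]:
$$\epsilon_x=\sigma\big(\Phi^{-1}(p_A)-\Phi^{-1}(P)\big).\tag{2}$$

**Threat Model.** The attacker knows the model and the defense, and replaces $x$ by any $x'$ within $\ell_2$ distance $r$. The defense sees independent evaluations $f(x'+e)$. It knows the class of accepted regions. It does not know $K$, which is attached to the unseen clean input.

## 3 Optimal Probabilistic Certification for Grouped Outputs

**Definition 1:** (Smoothing Function). *A smoothing function is any map $\mathcal S$ from Borel probability measures on $\mathbb R^t$ to Borel probability measures on $\mathbb R^t$. The smoothed prediction $g(x')$ is drawn from $\mathcal S(\mu_{x'})$.*

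This covers every randomized function of any number of noisy outputs, including means, medians, trimmed means and clustering rules. The identity map corresponds to a single evaluation.

**Definition 2:** (Optimal Radius). *Fix $\mathcal K\in\{\mathcal B,\mathcal C\}$, $\beta\ge0$ and $0<P\le1$. We say that $\mathcal S$ certifies $r\ge0$ if*
$$\mathbb P\{g(x')\in K^\beta\}\ge P$$
*for all $f$, $x$ and $K\in\mathcal K$ with $\mu_x(K)\ge p_A$, and all $\|x'-x\|_2\le r$. The optimal radius $\epsilon_x^*$ is the supremum of the radii certified by some $\mathcal S$, or $0$ if there are none.*

Let $\psi(P)$ be the infimum of those $q\in(0,1]$ for which some $\mathcal S$ satisfies
$$\mu(K)\ge q\ \Longrightarrow\ \mathcal S(\mu)(K^\beta)\ge P\qquad\text{for all }\mu\text{ and all }K\in\mathcal K.\tag{3}$$
It depends on $t$, $\mathcal K$ and $\beta$. The identity map shows that $\psi(P)\le P$. Appendix A proves the following reduction.

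**Lemma 1:** (Reduction to the Output Space). *A smoothing function certifies $r$ if and only if it satisfies (3) with $q=\Phi(\Phi^{-1}(p_A)-r/\sigma)$. Hence, in every input dimension,*
$$\epsilon_x^*=\sigma\max\big\{0,\ \Phi^{-1}(p_A)-\Phi^{-1}(\psi(P))\big\}.\tag{4}$$

### 3.1 Limits of Smoothing Functions

We now identify acceptance probabilities that no smoothing function can raise. The constructions are in Appendix B.

**Theorem 1:** (Levels That Cannot Be Amplified). *Let $\mathcal S$ be any smoothing function. In each case below, there are a compactly supported $\mu$ and a region $K\in\mathcal K$ with $\mu(K)\ge q$ and $\mathcal S(\mu)(K^\beta)\le q$. Consequently, $\psi(P)\ge q$ for all $P>q$.*

*(a) $\mathcal K=\mathcal B$, $\beta=0$, and $q\in(0,1-1/t]\cup\{q_1,q_2,\dots\}$.*

*(b) $\mathcal K=\mathcal C$, $\beta\ge0$ is arbitrary, and $q\in\{q_1,q_2,\dots\}\cup\{\frac1{t+1},\dots,\frac t{t+1}\}$.*

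*(c) $\mathcal K=\mathcal C$, $\beta=0$, $t\ge2$, and $q=q_{k+1/2}$ for an integer $k\ge2$.*

The theorem has three direct consequences.

**Optimality of one evaluation.** Letting $q$ increase to $P$ in (a) gives $\psi(P)=P$ for $P\le1-1/t$. In this range, (2) is optimal among all undiscounted certificates of Definition 2.

**An actual attack.** The proof of Lemma 1 turns each example with $q\le p_A$ into a bounded deterministic regressor and an explicit perturbation. The smoothed prediction is then accepted with probability at most $q$, so a sharper analysis of the same smoothing function cannot help.

**Limited value of discounts.** By (b), for $\mathcal K=\mathcal C$ we have $\psi(P)\ge P-\frac1{t+1}$ for every $P$ and every discount.

## 4 Optimal Smoothing for Regression

### 4.1 Optimal Smoothing: Asymptotic Case

Any $t+1$ sets of measure above $q_1=t/(t+1)$ intersect. By Helly's theorem, all compact convex sets of measure above $q_1$ therefore share a point. This is the centerpoint theorem [8], and returning that point succeeds with certainty. At measure $q_1$, Theorem 1 shows that the best guarantee drops to $q_1$. The next result, proved in Appendix C, shows that it stays there until the measure falls to $q_2$.

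**Theorem 2:** (A Second Centerpoint Theorem). *For every Borel probability measure $\mu$ on $\mathbb R^t$, there are points $z_0,\dots,z_t$, not necessarily distinct, such that every compact convex set $K$ with*
$$\mu(K)>\frac{2t-1}{2t+1}$$
*contains $z_i$ for at least $t$ indices $i$.*

The corresponding smoothing function returns $z_i$ for a uniformly random $i$. Combining the two constructions with Theorem 1(a) gives the following.

**Corollary 1:** (Optimal Undiscounted Radius). *For $\beta=0$ and either class $\mathcal B$ or $\mathcal C$, the optimal radius is (4), with*
$$\psi(P)=\begin{cases}P,&0<P\le1-\frac1t,\\[2pt] \frac{2t-1}{2t+1},&\frac{2t-1}{2t+1}<P\le\frac t{t+1},\\[2pt] \frac t{t+1},&\frac t{t+1}<P\le1.\end{cases}$$

**Remark 1:** The corollary omits only the case $t<1/(1-P)\le t+\frac12$. For a given $P$, this excludes at most one group size. It excludes none when $1/(1-P)$ is an integer, as for $80\%$, $90\%$, $95\%$ and $99\%$. In the omitted case, $q_{k+1}<P\le q_k$ for some integer $k\ge2$, and Theorem 1(a) still gives
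$$0\le P-\psi(P)\le q_k-q_{k+1}\le\frac1{(2t+1)(3t+1)}.$$

### 4.2 Optimal Smoothing: Asymptotic, Discounted Case

The two constructions suggest that acceptance probability above $q_{k+1}$ can always be raised to $q_k$. For $t=1$ this is true. The $k+1$ quantiles at levels $j/(k+2)$ meet every interval of measure above $q_{k+1}=1/(k+2)$, so a random one succeeds with probability at least $q_k=1/(k+1)$. For $t,k\ge2$ it is false, by Theorem 1(c). Appendix D shows that a discount restores it.

**Theorem 3:** (Discounted Staircase). *For all integers $t,k\ge1$ there is $\beta_0(t,k)\le\exp(\mathrm{poly}(t,k))$ with the following property. Every Borel probability measure $\mu$ on $\mathbb R^t$ admits a probability measure $\nu$, with at most $\mathrm{poly}(t,k)$ atoms, such that*
$$\mu(K)>q_{k+1}\ \Longrightarrow\ \nu\big(K^{\beta_0(t,k)}\big)\ge q_k\qquad\text{for all }K\in\mathcal C.$$

From now on, take $\beta_0(t,k)=0$ when $t=1$ or $k\le1$, as the preceding constructions allow. Parts (b) and (c) of Theorem 1 supply the matching lower bounds.

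**Corollary 2:** (Optimal Discounted Radius). *Let $\mathcal K=\mathcal C$, and let $q_{k+1}<P\le q_k$ for an integer $k\ge0$. Then $\psi(P)\ge q_{k+1}$ for every discount, with equality for all $\beta\ge\beta_0(t,k)$. At $\beta=0$, equality holds throughout $(q_{k+1},q_k]$ if and only if $t=1$ or $k\le1$.*

**Remark 2:** The discount $\beta_0$ does not depend on the model or on any bound on its outputs. Our estimate of it is too large for practical use. Corollary 2 serves to identify exactly what discounting can achieve.

### 4.3 Optimal Smoothing: Non-Asymptotic Case

Applying the constructions to an empirical distribution gives a certificate in terms of the regularized incomplete beta function $I_q$, as in [1].

**Proposition 1:** (Finite-Sample Certificate). *Let $k\ge0$ and $n\ge1$ be integers, let $\beta\ge\beta_0(t,k)$, and put $m=\lfloor nq_{k+1}\rfloor+1$. There is a prediction rule $g_n$ using $n$ noisy evaluations such that, if $K\in\mathcal C$, $\mu_x(K)\ge p_A$ and $\|x'-x\|_2\le r$, then*
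$$\mathbb P\{g_n(x')\in K^\beta\}\ge q_k\,I_q(m,n-m+1),\qquad q=\Phi\big(\Phi^{-1}(p_A)-r/\sigma\big).$$

*Proof.* Apply the construction for step $k$ to the empirical measure of the outputs. This gives a measure $\nu$, with a bounded number of atoms, such that $\nu(H^\beta)\ge q_k$ for the convex hull $H$ of any $m$ outputs. These conditions are semialgebraic in the outputs, atoms and weights. Semialgebraic choice therefore makes $\nu$ a measurable function of the outputs. Draw $g_n(x')$ from $\nu$.

By (1), at least $m$ outputs lie in $K$ with probability at least $\mathbb P\{\mathrm{Bin}(n,q)\ge m\}=I_q(m,n-m+1)$. On this event, $K^\beta$ contains one of the sets $H^\beta$. ∎

For $q>q_{k+1}$, Hoeffding's inequality shows that the bound is at least $q_k(1-e^{-2n(q-q_{k+1})^2})$. For fixed $t$ and $P\in(q_{k+1},q_k)$, the certified radius is therefore within $O(\sigma/\sqrt n)$ of the optimum.

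## 5 Numerical Illustration

The experiments of [1] use $P=80\%$. At this level, Corollary 1 settles every group size, and all three of its cases occur. The table evaluates (4) for $p_A=0.95$ without a discount. A single evaluation certifies $0.80\sigma$.

| Group size $t$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| $\psi(0.8)$ | $1/2$ | $2/3$ | $3/4$ | $7/9$ | $4/5$ |
| $\epsilon_x^*/\sigma$ | 1.64 | 1.21 | 0.97 | 0.88 | 0.80 |
| Optimal rule | median | centerpoint | centerpoint | Theorem 2 | one evaluation |

Consider camera re-localization, the application in [1]. With these parameters, the best smoothing function enlarges the joint certificate for the three position coordinates by about $21\%$. For all six pose parameters under one Euclidean tolerance, no smoothing function enlarges it.

## 6 Related Works

Median smoothing [3] and $\alpha$-smoothing [4] replace the average by coordinatewise order statistics. Clustered $\alpha$-smoothing [5] returns a random cluster representative and certifies unions of boxes. All three fall under Definition 1. The tightness theorem of Cohen et al. [2] concerns one fixed rule, majority vote, whereas Theorem 1 concerns all rules.

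Zhang and Frank [7] certify scalar outputs using variance and gradient information, which can give more than $p_A$ alone on a particular model. Center smoothing [6] recovers the threshold $1/2$ for a *known* metric by enlarging the output radius by a constant factor. This is consistent with our discounted lower bounds, in which one smoothing function must serve all convex regions.

The closest results are geometric. Pilz and Schnider [9] find $k$ points such that a halfspace containing $j$ of them has measure at least $j/(tk+1)$, so the numbers $q_k$ already occur in their work. Bertschinger and Schnider [10] find two points such that every convex set of measure above $(2t-1)/(2t+1)$ contains one of them. This gives success probability $1/2$. At the same threshold, Theorem 2 gives $t/(t+1)$, and both the threshold and the probability are optimal. The one-sided approximants of Bukh and Nivasch [13] nearly preserve the measure of convex sets, while our aim is to increase it.

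Several tools are borrowed. The lower bounds use the duality between fractional piercing and fractional packing, as in [14]. The lexicographic sweep in Appendix C goes back to Wegner [11], and Mustafa and Ray [12] used such a sweep to extend the centerpoint theorem. The determinant argument in Appendix D is the standard construction of a barycentric spanner [15]. Our use of it was suggested by the finite breadth of non-archimedean convex sets [16].

## 7 Conclusion

For a group of $t$ outputs, the single-evaluation certificate of RS-Reg is optimal up to $P=1-1/t$. Above that level, the best discounted certificate is a staircase whose first two steps need no discount.

Three questions remain open. For $t\ge2$, we do not determine the exact undiscounted radius in the interval of Remark 1. We do not know the smallest discount in Theorem 3. For $P\le1-1/t$, we determine the discounted value of $\psi$ only to within $1/(t+1)$. Our lower bounds also concern only smoothing functions, and do not cover defenses that inspect the noise vectors or choose their queries adaptively.

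## A Proof of the Reduction to the Output Space

*Proof of Lemma 1.* If (3) holds, then $\mathcal S$ certifies $r$ by (1).

Conversely, suppose that $\mathcal S$ certifies $r$, and let $\mu(K)\ge q$ with $K\in\mathcal K$. Every finite Borel measure on $\mathbb R^t$ is the image of Lebesgue measure on an interval under a Borel map. Apply this separately to the restrictions of $\mu$ to $K$ and to its complement. We obtain a Borel map $h:(0,1)\to\operatorname{supp}\mu$ that sends Lebesgue measure to $\mu$ and maps $(0,q)$ into $K$. Set
$$f(v)=h\big(\Phi(v_1/\sigma)\big),\qquad x=(-r,0,\dots,0),\qquad x'=0.$$
Then $\mu_{x'}=\mu$, and
$$\mu_x(K)\ge\mathbb P\big\{\Phi((e_1-r)/\sigma)<q\big\}=\Phi\big(\Phi^{-1}(q)+r/\sigma\big)=p_A.$$
The certificate gives $\mathcal S(\mu)(K^\beta)\ge P$, which is (3). Formula (4) follows because $q$ is continuous and strictly decreasing in $r$, and (3) is preserved when $q$ increases. ∎

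Changing $f$ at the single point $x$ affects none of these laws. So the lower bounds for balls also hold when $K$ must be centered at $f(x)$.

## B Proof of the Limits of Smoothing Functions

A *barrier of level $q\in(0,1)$* consists of a compactly supported probability measure $\mu$ and a random compact convex set $\mathbf K$, contained in a fixed bounded set, such that
$$\mu(\mathbf K)\ge q\ \text{ always},\qquad\mathbb P\{z\in\mathbf K\}\le q\ \text{ for every point }z.$$
It is a *ball barrier* if $\mathbf K$ is always a unit ball. It is a *flat barrier* if the second inequality also holds for the affine hull $\operatorname{aff}\mathbf K$.

For any probability measure $\nu$, Fubini's theorem gives $\mathbb E\,\nu(\mathbf K)\le q$. Taking $\nu=\mathcal S(\mu)$, some realization $K$ has $\mathcal S(\mu)(K)\le q$. For a flat barrier the same holds with $K^\beta$, since $K^\beta\subseteq\operatorname{aff}K$. It therefore suffices to construct barriers of the stated levels.

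**Lemma 2:** (Lifting). *A barrier of level $q$ in $\mathbb R^m$ yields one of level $q'=1/(2-q)$ in $\mathbb R^{m+1}$. Flat barriers yield flat barriers, and ball barriers yield ball barriers. Each lift increases $1/(1-q)$ by exactly $1$.*

*Proof.* We use the identity $q'q+1-q'=q'$.

*General and flat barriers.* Identify $\mathbb R^m$ with a hyperplane $H$, and choose $c\notin H$. Put $\mu'=q'\mu+(1-q')\delta_c$. Let the new random set be $\operatorname{conv}(\operatorname{supp}\mu)$ with probability $1-q'$, and $\operatorname{conv}(\mathbf K\cup\{c\})$ otherwise. The first set has $\mu'$-measure $q'$. The second has measure at least $q'q+1-q'=q'$.

A point outside $H$ misses the first set, so it is covered with probability at most $q'$. The second set meets $H$ exactly in $\mathbf K$. So a point of $H$ is covered with probability at most $1-q'+q'q=q'$. The same two bounds apply to affine hulls, because $\operatorname{aff}(\mathbf K\cup\{c\})\cap H=\operatorname{aff}\mathbf K$.

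*Ball barriers.* Let $B$ be the unit ball about the origin of $\mathbb R^{m+1}$, and let $u$ be the last basis vector. For $\eta>0$, the inverse stereographic projection
$$\Pi(v)=\frac{(2\eta v,\ 1-\eta^2\|v\|^2)}{1+\eta^2\|v\|^2}$$
is a bijection from $\mathbb R^m$ to $\partial B\setminus\{-u\}$ that maps balls onto spherical caps. For each realization $K$, write
$$\Pi(K)=\{z\in\partial B:\langle z,a_K\rangle\ge h_K\},\qquad\|a_K\|=1.$$
As $\eta\to0$, we have $a_K\to u$ and $h_K\to1$ uniformly in $K$. Choose $\eta$ so that $h_K>0$ and $\|2h_Ka_K-2u\|<1$ for all $K$.

Let $K'$ be the unit ball about $2h_Ka_K$. It contains $2u$, and the last coordinate of its center exceeds $1$. For $\|z\|=1$,
$$\|z-2h_Ka_K\|^2=1-4h_K\big(\langle z,a_K\rangle-h_K\big),$$
so $K'\cap\partial B=\Pi(K)$.

Put $\mu'=q'\Pi_*\mu+(1-q')\delta_{2u}$. Let the new random set be $B$ with probability $1-q'$, and $\mathbf K'$ otherwise. As before, each realization has measure at least $q'$, and a point outside $B$ is covered with probability at most $q'$.

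For $z\in B$, move $z$ as far as possible within $B$ in direction $u$, reaching $z^+\in\partial B\setminus\{-u\}$. The last coordinate stays at most $1$, so the distance to the center of each $K'$ does not increase. Hence $z\in K'$ implies $\Pi^{-1}(z^+)\in K$. Thus $z$ is covered with probability at most $1-q'+q'q=q'$. ∎

*Proof of Theorem 1(a).* We first construct a planar ball barrier of any level $0<q<1/2$. Put $\alpha=\pi q$ and $b=1/\sin\alpha$. Let $\mathbf K$ be a unit disc whose center is uniform on the circle of radius $b$ about the origin. The origin is never covered. A point of norm $\rho>0$, at angle $\phi$ from the center of $\mathbf K$, is covered exactly when
$$\cos\phi\ge\frac{\rho^2+b^2-1}{2\rho b}.$$
The right side is at least $\sqrt{b^2-1}/b=\cos\alpha$, with equality at $\rho=\cot\alpha$. Thus every point is covered with probability at most $\alpha/\pi=q$. The uniform measure on the circle of radius $\cot\alpha$ gives each disc measure $q$. For $q=1/2$, use two disjoint discs with equal masses at their centers.

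These barriers realize every value of $1/(1-q)$ in $(1,2]$. For $t\ge2$, at most $t-2$ lifts therefore realize every value in $(1,t]$, in dimension at most $t$. A ball barrier remains one in a higher dimension if we keep its measure and centers. Indeed, orthogonal projection onto the original space does not increase the distance to any center. This covers $0<q\le1-1/t$.

For $q_k$, take $k+1$ disjoint unit balls on the line. Choose one uniformly, and put equal masses at their centers. This barrier has $1/(1-q)=1+1/k$, and $t-1$ lifts give level $q_k$. ∎

*Proof of Theorem 1(b).* Replacing the last $k+1$ balls by their centers gives a flat barrier. After $t-1$ lifts, its level is $q_k$.

For level $j/(t+1)$, let $\mu$ be uniform on the vertices of a $t$-simplex. Let $\mathbf K$ be the hull of a uniformly random set of $j$ vertices. Every point has a nonzero barycentric coordinate, and it can lie in $\operatorname{aff}\mathbf K$ only if the corresponding vertex is chosen. That event has probability $j/(t+1)$. ∎

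*Proof of Theorem 1(c).* We construct a planar barrier of level $(2k+3)/(4k+4)$. For this level, $1/(1-q)=2+1/(k+\frac12)$, so $t-2$ lifts finish the proof.

Take the points $b_i=(i-3,0)$ for $1\le i\le k+3$. Give weight $1$ to $b_2,b_3,b_4$ and weight $2$ to the other $k$ points. Add $u_\pm=(\pm1,1)$, each of weight $1$, and $u_0=(0,2)$, of weight $2k-1$. The total weight is $4k+4$, and $\mu$ is the normalized weight. Define
$$\begin{aligned}H&=\operatorname{conv}\{b_1,\dots,b_{k+3}\},& A&=\operatorname{conv}\{b_1,b_2,u_-,u_0\},\\ C&=\operatorname{conv}\{b_2,\dots,b_{k+3},u_-,u_+\},& B&=\operatorname{conv}\{b_4,b_5,u_+,u_0\},\end{aligned}$$
and $T_I=\operatorname{conv}(\{u_-,u_+,u_0\}\cup\{b_i:i\in I\})$. Choose $\mathbf K$ uniformly, with multiplicity, from $2k$ copies of $H$ and the three lists
$$(A,\ T_{\{3,4\}},\ T_{\{5\}},\dots,T_{\{k+3\}}),\qquad(T_{\{1\}},\ T_{\{2,3\}},\ B,\ T_{\{6\}},\dots,T_{\{k+3\}}),\qquad(T_{\{1\}},\ C).$$
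For $k=2$, the second list ends at $B$. The lists have lengths $k+1$, $k+1$ and $2$, so there are $4k+4$ sets in all. The points generating each set have total weight $2k+3$.

Within each list, the intersections with the horizontal axis are pairwise disjoint. A point on the axis therefore lies in at most $2k+3$ of the sets. A point off the axis misses all copies of $H$. It also misses one of $A,B,C$, because $A\cap B=\{u_0\}$ and $u_0\notin C$. So it too lies in at most $2k+3$ of the sets. ∎

## C Proof of the Second Centerpoint Theorem

We use Helly's theorem in the following form. If a finite family of convex subsets of $\mathbb R^m$ has no common point, then some subfamily of at most $m+1$ members has none. The first lemma reduces Theorems 2 and 3 to finite families.

**Lemma 3:** (Compactness). *Let $\mathcal F$ be a family of compact subsets of $\mathbb R^t$, and let $W$ be a compact set of probability vectors of length $N$. Suppose that for each finite subfamily, some measure $\sum_iw_i\delta_{z_i}$ with $w\in W$ gives every member mass at least $P$. Then one such measure works for all of $\mathcal F$.*

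*Proof.* Use the one-point compactification of $\mathbb R^t$. On the compact space $(\mathbb R^t\cup\{\infty\})^N\times W$, the function $\sum_iw_i\mathbf 1_K(z_i)$ is upper semicontinuous for each $K\in\mathcal F$. The closed sets on which these functions are at least $P$ have the finite intersection property, so they share a point. Any $z_i=\infty$ can then be replaced by the origin. ∎

**Lemma 4:** (Sweep). *Let $\mathcal F$ be a finite family of compact convex sets in $\mathbb R^t$ with no common point. Suppose that any $t$ members, repetitions allowed, intersect. Let $C$ be a nonempty compact convex set of dimension at most $t-1$. Then there are an intersection $R$ of $t$ members and a point $z\in R$ such that $R\cap C=\emptyset$, and every member that meets $R$ contains $z$.*

*Proof.* Apply Helly's theorem in $\operatorname{aff}C$ to the sets $K\cap C$. It gives an intersection $R'$ of $t$ members that is disjoint from $C$. Choose a linear functional $\ell$ with $\max_C\ell<\min_{R'}\ell$. Order $\mathbb R^t$ lexicographically, in linear coordinates whose first coordinate is $\ell$.

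Among all intersections of $t$ members, choose $R=K_1\cap\dots\cap K_t$ whose least point $z$ is greatest. Then $\min_R\ell\ge\min_{R'}\ell$, so $R$ misses $C$.

Suppose that $K\in\mathcal F$ meets $R$, and let $H$ be the convex set $\{y:y\preceq z\}$. Any $t+1$ of the $t+2$ sets $K_1,\dots,K_t,K,H$ intersect. If $H$ is omitted, this is our assumption on $K$. Otherwise, the other $t$ sets have a least common point, which lies in $H$ by the choice of $R$. Helly's theorem gives a point of $R\cap K\cap H$. Since $R\cap H=\{z\}$, we have $z\in K$. ∎

*Proof of Theorem 2.* By Lemma 3 with uniform weights, it suffices to treat a finite family $\mathcal F$ of compact convex sets of measure above $1-\frac2{2t+1}$. If they share a point, take every $z_i$ to be that point. Assume that they do not. By the union bound, every intersection $R$ of $t$ members satisfies
$$\mu(R)>1-\frac{2t}{2t+1}=\frac1{2t+1}.\tag{5}$$

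Apply Lemma 4 with $C$ any single point, obtaining $(R_0,z_0)$. For $j=1,\dots,t$, apply it with $C=\operatorname{conv}\{z_0,\dots,z_{j-1}\}$, which has dimension at most $t-1$. This gives $(R_j,z_j)$ with $z_i\notin R_j$ for all $i<j$.

The sets $R_0,\dots,R_t$ are pairwise disjoint. Indeed, suppose that $R_j$ meets $R_i$ with $i<j$. Then each of the $t$ members defining $R_j$ meets $R_i$, and so contains $z_i$. This gives $z_i\in R_j$, a contradiction.

If some $K\in\mathcal F$ missed both $z_i$ and $z_j$ with $i\ne j$, it would be disjoint from $R_i\cup R_j$. By (5), its measure would be less than $1-\frac2{2t+1}$. Hence every member misses at most one of the points. ∎

## D Proof of the Discounted Staircase

We first show that a certain linear program has only the values $t+1/k$ above $t$, provided that intersections are determined by $t$ sets. We then show that convex sets have this property up to dilation. A pigeonhole argument over dilations joins the two facts.

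For a finite family $\mathcal E$ of subsets of a finite set $Z$, define its *value* by
$$s=\sup\{m(Z):\ m\text{ is a nonnegative measure on }Z,\ \ m(Z\setminus E)\le1\text{ for all }E\in\mathcal E\}.\tag{6}$$
The family has *breadth at most $t$* if every subfamily with nonempty intersection contains at most $t$ members having the same intersection. The intersection of no sets is $Z$.

**Lemma 5:** (Integrality). *If $\mathcal E$ has breadth at most $t$ and its value satisfies $t<s<\infty$, then $1/(s-t)$ is an integer.*

*Proof.* The breadth bound survives the deletion of sets and of points. Delete both for as long as the value remains $s$, and let $m$ be optimal for the resulting system.

Every optimal measure is positive at every point, since a point of mass zero could be deleted. Every constraint is tight at $m$. Otherwise we could delete a slack constraint: if this allowed a better solution, a small step from $m$ toward it would improve the original program.

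Fix $z\in Z$. No other point $y$ lies in all the sets containing $z$, since moving the mass of $z$ to $y$ would give an optimal measure vanishing at $z$. By the breadth bound, $\{z\}=E_1\cap\dots\cap E_j$ for some $j\le t$. For $y\ne z$, let $n_z(y)\ge1$ count the sets among $E_1,\dots,E_j$ that miss $y$. Adding their tight constraints gives $j=\sum_{y\ne z}n_z(y)m(y)$. Hence
$$m(z)=s-j+\sum_{y\ne z}\big(n_z(y)-1\big)m(y).\tag{7}$$
Since $s$ is finite, some set misses $z$, so $m(z)\le1$. As $s>t$, equation (7) forces $j=t$.

Put $\theta=s-t>0$. By (7), each mass equals $\theta$ plus a nonnegative integer combination of strictly smaller masses. Induction in order of increasing mass shows that all masses are integer multiples of $\theta$. Any tight constraint now shows that $1$ is an integer multiple of $\theta$. ∎

For $\lambda\ge1$, write $K[\lambda]=K+\frac{\lambda-1}2(K-K)$, so that $K^\beta=K[1+\beta]$. Since $K[\lambda]-K[\lambda]=\lambda(K-K)$, we have $K[\lambda][\lambda']=K[\lambda\lambda']$. Put $L=2t+1$. A *body* is a compact convex set with nonempty interior.

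**Lemma 6:** (Breadth up to Dilation). *Let $\mathcal G$ be a nonempty finite family of bodies in $\mathbb R^t$ with a common point $z$. There are $K_1,\dots,K_t\in\mathcal G$ and a parallelepiped $Q$ such that*
$$K_1\cap\dots\cap K_t\subseteq Q\subseteq K[L]\qquad\text{for all }K\in\mathcal G.$$

*Proof.* Let $V$ be the union of the polar bodies $(K-K)^\circ$ over $K\in\mathcal G$. Choose $v_1,\dots,v_t\in V$ maximizing $|\det(v_1,\dots,v_t)|$, with $v_i\in(K_i-K_i)^\circ$. By Cramer's rule, every $v\in V$ equals $\sum_ic_iv_i$ with all $|c_i|\le1$. Set
$$Q=\{y:|\langle v_i,y-z\rangle|\le1\text{ for }i=1,\dots,t\}.$$
If $y\in K_i$, then $y-z\in K_i-K_i$. This proves the first inclusion. If $y\in Q$, then $|\langle v,y-z\rangle|\le t$ for all $v\in V$. The bipolar theorem gives $y-z\in t(K-K)$ for each $K\in\mathcal G$, so $y\in K[L]$. ∎

We also use the $\varepsilon$-net theorem [17, Section 10.2]. Given a finitely supported probability measure, a class of VC dimension at most $D$, and $0<\varepsilon\le1/2$, some set of $O(D\varepsilon^{-1}\log\varepsilon^{-1})$ points meets every member of measure at least $\varepsilon$. Parallelepipeds are intersections of $2t$ halfspaces, so their VC dimension is $O(t^2\log 2t)$ [18]. Take
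$$\varepsilon=\frac1{t(k+1)+1},$$
and let $N=\mathrm{poly}(t,k)$ be the resulting bound on the size of a net. Put $J=N^2+2$ and $\beta_0=L^J-1$.

*Proof of Theorem 3.* First let $\mathcal F$ be a nonempty finite family of bodies of measure above $q_{k+1}$. Concentrate the mass of each cell of the partition generated by $\mathcal F$ at one point of that cell. This preserves the measure of every member, so we may assume that $\mu$ has finite support.

*Step 1: reducing the support.* Let $Z$ be an $\varepsilon$-net for parallelepipeds with $|Z|\le N$. Any $t$ members of $\mathcal F$ intersect in measure more than $1-t(1-q_{k+1})=\varepsilon$.

For each support point $z$ lying in some member, apply Lemma 6 to the members containing $z$. The resulting $Q$ has measure more than $\varepsilon$, so we can move the mass of $z$ to a point of $Q\cap Z$. Move all remaining mass to any point of $Z$. We obtain a probability measure $\mu'$ on $Z$ with
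$$\mu'(K[L])\ge\mu(K)>q_{k+1}\qquad\text{for all }K\in\mathcal F.$$
For $\mathcal G\subseteq\mathcal F$, let $s(\mathcal G,j)$ be the value (6) of the family $\{K[L^j]\cap Z:K\in\mathcal G\}$. It is nondecreasing in $j$ and does not decrease when members are removed. Since $\mathcal F$ is finite, scaling $\mu'$ gives $s(\mathcal F,1)>t+\frac1{k+1}$.

*Step 2: reaching the next level.* We claim that $s(\mathcal F,J)\ge t+1/k$. Suppose not. The program has at most $N$ variables, so its dual has an optimal solution with at most $N$ nonzero entries. Hence some $\mathcal G\subseteq\mathcal F$ with $|\mathcal G|\le N$ satisfies $s(\mathcal G,J)=s(\mathcal F,J)$. It follows that
$$t+\frac1{k+1}<s(\mathcal G,j)<t+\frac1k\qquad\text{for }1\le j\le J.\tag{8}$$

The incidence sets $\{(z,K)\in Z\times\mathcal G:z\in K[L^j]\}$ are nested and have at most $N^2$ elements. Since $J=N^2+2$, two consecutive ones coincide. So for some $1\le j<J$,
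$$K[L^j]\cap Z=K[L^{j+1}]\cap Z\qquad\text{for all }K\in\mathcal G.\tag{9}$$
Take any nonempty subfamily of the bodies $K[L^j]$, $K\in\mathcal G$, with a common point in $Z$. By Lemma 6, some $t$ of them have their intersection inside $K[L^{j+1}]$ for every $K$ in the subfamily. By (9), these $t$ bodies have the same common points in $Z$ as the whole subfamily.

Thus $\{K[L^j]\cap Z:K\in\mathcal G\}$ has breadth at most $t$. Lemma 5 contradicts (8), which proves the claim.

*Step 3: passing to all regions.* By the claim, the program for $(\mathcal F,J)$ has a feasible measure of total mass $t+1/k$. Its normalization $\nu$ has at most $N$ atoms and satisfies
$$\nu(K^{\beta_0})\ge1-\frac1{t+1/k}=q_k\qquad\text{for all }K\in\mathcal F.$$
Return now to the original $\mu$. Lemma 3, applied to the sets $K^{\beta_0}$, gives one $\nu$ that works for all bodies of measure above $q_{k+1}$.

Finally, let $K\in\mathcal C$ have measure above $q_{k+1}$, and let $B$ be the unit ball about the origin. For $\eta>0$, the set $K+\eta B$ is a body of measure above $q_{k+1}$. Its discounted region is $K^{\beta_0}+(1+\beta_0)\eta B$, which therefore has $\nu$-measure at least $q_k$. These regions decrease to $K^{\beta_0}$ as $\eta\to0$, so $\nu(K^{\beta_0})\ge q_k$. ∎
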